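# ASYMPTOTIC NORMALITY OF KERNEL DENSITY ESTIMATORS UNDER NEAR EPOCH DEPENDENCE: ALMOST ALL POINTS AND THE DIMENSION OF THE EXCEPTIONAL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a stationary $R^d$-valued sequence with a marginal density be $L_2$-stable (near epoch dependent) with respect to an α-mixing sequence. Suppose that the mixing coefficients are $O(\ell^{-a})$ and the mean square approximation errors are $O(\ell^{-b})$, and put $\kappa=\max(1,2/d)$. We consider Lipschitz kernels under a mild decay condition, and all bandwidths with $h_n\to0$ and $nh_n^d\to\infty$. If $a>1$ and $b>\kappa$, the kernel density estimator, centred at its mean, is asymptotically normal at almost every point. No joint density and no smoothness are needed, and neither exponent can be lowered. When pairs of observations have uniformly bounded densities, we also measure the set of Lebesgue points at which the usual normal limit fails for some kernel and bandwidth. With $s^*=d\max(2-a,\kappa+1-b)$, this set is empty if $s^*<0$, and its largest possible Hausdorff dimension is exactly $s^*$ if $0\le s^*\le d$.

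*Key words and phrases:* Asymptotic normality, α-mixing, Hausdorff dimension, kernel density estimator, near epoch dependence, stable stationary process.

## 1. Introduction

The central limit theorem for kernel density estimators of α-mixing sequences goes back to Robinson (1983). Its conditions were relaxed by Bosq *et al.* (1999), Dedecker and Merlevède (2002) and El Machkouri (2011). Many time series are not mixing, and Lu (2001) extended the theorem to processes that can be approximated by functions of finitely many terms of a mixing sequence. Local linear regression in this framework was studied by Lu and Linton (2007) and Jenish (2012). Related density results are due to Wu and Mielniczuk (2002) for linear processes, Bardet *et al.* (2008) for weakly dependent processes and El Machkouri (2014) for functions of i.i.d. fields.

Let $\{(Y_t,Z_t),\,t\in\mathbb Z\}$ be strictly stationary, with $Y_t\in R^d$. We write $|\cdot|$ for the maximum norm and $B(x,r)$ for its closed balls.

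DEFINITION 1. For σ-fields $\mathcal A,\mathcal B$ let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(AB)-P(A)P(B)|$. The mixing coefficient $\alpha(\ell)$ of $\{Z_t\}$ is this quantity for $\mathcal A=\sigma(Z_t,t\le0)$ and $\mathcal B=\sigma(Z_t,t\ge\ell)$.

DEFINITION 2. The process $\{Y_t\}$ is $L_2$-stable with respect to $\{Z_t\}$ if there are measurable approximations $Y_t^{(\ell)}=g_\ell(Z_{t-\ell},\dots,Z_{t+\ell})$ such that

$$v(\ell)=E\min\{1,|Y_0-Y_0^{(\ell)}|^2\}\to0 .$$

*Remark 1.* Lu (2001) uses one-sided approximations and the untruncated second moment for a scalar series $X_t$, and takes $Y_t=(X_{t-d+1},\dots,X_t)'$. This is a special case of Definition 2.

Lu's theorem requires $\alpha(\ell)=o(\ell^{-2})$ and $nh_n^{2d}\to0$, and its hypotheses force $v(\ell)=O(\ell^{-9/2-3/d})$ (see Remark 4). It also requires bounded joint densities, as do the theorems of Bardet *et al.* (2008) and El Machkouri (2014). That requirement excludes the standard example of a stable non-mixing process, the autoregression with Bernoulli innovations of Andrews (1984). Prieur (2001) handled singular joint laws for a class of one-dimensional dynamical systems, but we know of no such theorem for general stable processes.

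This paper removes the joint density assumption at almost every point, under the best possible exponents for $\alpha$ and $v$. When the assumption is kept, we determine how large the set of exceptional points can be for each pair of exponents. Lu's theorem belongs to the range in which this set is empty.

The general results are stated in Section 2 and related to earlier work in Section 3. Section 4 shows that they are sharp. Section 5 contains the proofs of the limit theorems.

## 2. General results

The estimator is

$$f_n(x)=(nh_n^d)^{-1}\sum_{t=1}^nK((x-Y_t)/h_n).$$

Throughout, $\kappa=\max(1,2/d)$. Thus $\kappa=2$ for $d=1$ and $\kappa=1$ for $d\ge2$.

ASSUMPTION 1. $Y_0$ has a density $f$, and $\alpha(\ell)=O(\ell^{-a})$, $v(\ell)=O(\ell^{-b})$ for some $a,b>0$.

ASSUMPTION 2. $K$ is Lipschitz, $\int K=1$, and $|K(u)|+|u||\nabla K(u)|\le C(1+|u|)^{-d-\epsilon}$ almost everywhere, for some $\epsilon>0$.

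ASSUMPTION 3. $h_n\to0$ and $nh_n^d\to\infty$.

ASSUMPTION 4. (i) For some $j_0\ge1$, the pairs $(Y_0,Y_j)$, $j\ge j_0$, have densities bounded by one constant.

(ii) For all $j\ge1$ and $x,y\in R^d$, $P(Y_0\in B(x,r),Y_j\in B(y,r))=o(r^d)$ as $r\to0$.

*Remark 2.* Assumption 2 admits the Gaussian kernel and all compactly supported Lipschitz kernels, of any order. Assumption 3 is the usual condition for independent data. Assumption 4 is not used in Theorem 1. It follows from Assumption 4(ii) of Lu (2001), with $j_0=d$.

For distinct points $x_1,\dots,x_p$ the conclusion of interest is

$$(nh_n^d)^{1/2}\big(f_n(x_q)-Ef_n(x_q)\big)_{q\le p}\xrightarrow{\mathcal L}N\big(0,\mathrm{diag}(\sigma^2(x_1),\dots,\sigma^2(x_p))\big),\tag{2.1}$$

*together with convergence of the covariance matrices.*

Without joint densities, observations may coincide. For $j\ge1$ let $\theta_j\le f$ be the density of the measure $P(Y_0\in\cdot\,,\,Y_j=Y_0)$.

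THEOREM 1. *Let Assumption 1 hold with $a>1$ and $b>\kappa$. Then $\sum_j\theta_j<\infty$ almost everywhere. For each $p\ge1$ there is a Lebesgue null subset of $(R^d)^p$ outside which (2.1) holds for all $K$ and $h_n$ satisfying Assumptions 2 and 3, with*

$$\sigma^2(x)=\Big(f(x)+2\sum_{j\ge1}\theta_j(x)\Big)\int K^2 .\tag{2.2}$$

*In particular, $\sigma^2(x)=f(x)\int K^2$ if $P(Y_j=Y_0)=0$ for all $j\geq1$.*

Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure, so that $\mathcal H^0$ is counting measure. Recall that every continuity point of $f$ is a Lebesgue point.

THEOREM 2. *Let $0\le s\le d$, and let Assumptions 1 and 4 hold with*

$$a>2-s/d,\qquad b>\kappa+1-s/d.\tag{2.3}$$

*There is a set $\mathcal N\subset R^d$ with $\mathcal H^s(\mathcal N)=0$ such that (2.1) holds, with $\sigma^2(x)=f(x)\int K^2$, for all distinct Lebesgue points $x_1,\dots,x_p$ of $f$ outside $\mathcal N$ and all $K$ and $h_n$ satisfying Assumptions 2 and 3.*

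*Remark 3.* The bias does not involve the dependence, so the usual changes of centring apply. If $f$ is Lipschitz, $\int|u||K(u)|du<\infty$ and $nh_n^{d+2}\to0$, then $Ef_n$ may be replaced by $f$. Alternatively, suppose that $f$ has bounded continuous second derivatives, $K$ is even, $\int|u|^2|K(u)|du<\infty$ and $(nh_n^{d+4})^{1/2}\to c<\infty$. Then the replacement adds the mean $(c/2)\int u'\nabla^2f(x_q)u\,K(u)du$ to the limit. This covers the optimal order $h_n\asymp n^{-1/(d+4)}$, which the condition $nh_n^{2d}\to0$ excludes for $d\le4$.

## 3. Specific results and their relation to earlier work

### 3.1 *Case I: all points, as in Lu* (2001)

For $s=0$ the set $\mathcal N$ is empty. In this case the method also reaches the borderline mixing rate of Robinson (1983).

THEOREM 3. *Let Assumptions 1–4 hold with $\alpha(\ell)=o(\ell^{-2})$ and $b>\kappa+1$. Then (2.1) holds at all distinct Lebesgue points of $f$, with $\sigma^2(x)=f(x)\int K^2$. If $b>3+2/d$, then $K$ may instead be any bounded Lipschitz kernel with an integrable radial majorant.*

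*Remark 4.* Theorem 3 contains Theorems 1 and 2 of Lu (2001), the first being read at Lebesgue points. Indeed, Assumption 1 there gives $\alpha(\ell)=o(\ell^{-2})$ by monotonicity. Assumptions 5(i) and 6 there give integers $q(n)=o(n^{1/3})$ with

$$v(q(n))=O(h_n^{3d+2})=O(n^{-(3d+2)/(2d)}).$$

Since $v$ is taken to be monotone in that paper, $b=9/2+3/d$ is admissible. For $d=1$, and kernels satisfying Assumption 2, this exponent $7.5$ is replaced by any $b>3$ at all points. It is replaced by any $b>2$ at almost all points, without joint densities.

For functions of an i.i.d. sequence and $d=1$, the condition $\sum|i|^{5/2}\delta_i<\infty$ that El Machkouri (2014) imposes on the physical dependence coefficients implies $v(\ell)=o(\ell^{-5})$.

### 3.2 *Case II: linear filters*

Let $X_t=\sum_{r\ge0}c_rZ_{t-r}$, where the $Z_t$ are centred, square integrable and uncorrelated, as ARCH errors of finite variance are. If $c_r=O(r^{-\beta})$ with $\beta>1/2$, one can take $b=2\beta-1$. The condition on $b$ in Theorem 1 then becomes $\beta>3/2$ for $d=1$, and $\beta>1$ for $d\ge2$. In Theorem 3 it becomes $\beta>2$ and $\beta>3/2$ respectively.

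Corollary 2 of Lu (2001), which improved on Hallin and Tran (1996), needs $\beta>17/4$. For i.i.d. innovations with a Lipschitz density and $d=1$, Wu and Mielniczuk (2002) need only $\sum|c_r|<\infty$. Their theorem uses this extra structure and is not contained in ours.

Andrews' autoregression has $c_r=2^{-r}$ and i.i.d. symmetric $Z_t=\pm1$. Here $X_0$ is uniform on $[-2,2]$, while $(X_0,X_j)$ is carried by $2^j$ lines of slope $2^{-j}$. So there is no joint density, but $P(X_j=X_0)=0$. Theorem 1 gives the limit $N(0,\frac14\int K^2)$ at almost every $x\in[-2,2]$.

## 4. Sharpness of the conditions

THEOREM 4. *Let $K$ and $h_n$ satisfy Assumptions 2 and 3, with $K\ge0$, $K(0)>0$ and $K=0$ outside $B(0,1)$. Let $0<s<2d$, and let $A$ be a compact set that can be covered by $o(r^{-s})$ cubes of side $r$ as $r\to0$. There are two processes satisfying Assumption 4 with $j_0=1$, each with a compactly supported $C^\infty$ density, such that*

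(a) *for the first, $Z_t=Y_t$, $v\equiv0$ and $\alpha(\ell)=O(\ell^{-(2-s/d)})$;*

(b) *for the second, $\{Z_t\}$ is i.i.d. and $v(\ell)=O(\ell^{-(\kappa+1-s/d)})$.*

*For both, $\limsup_n nh_n^d\,\mathrm{Var}f_n(x)=\infty$ at every $x\in A$. If $nh_n^{3d}\to\infty$, they can be chosen so that $(nh_n^d)^{1/2}(f_n(x)-Ef_n(x))$ is not tight at any $x\in A$.*

Call a Lebesgue point $x$ *exceptional* if $(nh_n^d)^{1/2}(f_n(x)-Ef_n(x))$ fails to converge in law to $N(0,f(x)\int K^2)$ for some $K$ and $h_n$ satisfying Assumptions 2 and 3.

COROLLARY 1. *Fix $a,b>0$ and put $s^*=d\max(2-a,\kappa+1-b)$. Among processes satisfying Assumptions 1 and 4, the set of exceptional points*

(i) *is always empty if $s^*<0$;*

(ii) *has largest possible Hausdorff dimension $s^*$ if $0\le s^*\le d$;*

(iii) *can contain a cube if $s^*>d$.*

PROOF. Part (i) and the upper bound in (ii) follow from Theorem 2, the bound being trivial for $s^*=d$. For $0<s^*\le d$, choose $\mathcal J\subset\mathbb N$ with $\#(\mathcal J\cap[1,k])=ks^*/d-\sqrt k+O(1)$. Let $A$ be the $d$-th Cartesian power of $\{\sum_{j\in\mathcal J}\epsilon_j2^{-j}:\epsilon_j\in\{0,1\}\}$. It is covered by $o(r^{-s^*})$ cubes of side $r$, and it has dimension $s^*$ by the mass distribution principle. Apply (a) or (b) of Theorem 4, according to which term attains the maximum in $s^*$. For (iii), take a cube and $d<s<\min(s^*,2d)$. □

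*Remark 5.* By the last step, Theorem 1 is false for $a<1$ and for $b<\kappa$. We do not decide whether it holds for $a=1$ or $b=\kappa$. Also, sharpness of the convergence in law refers to the whole range of bandwidths in Assumption 3. For a given sequence with $nh_n^{3d}\not\to\infty$, Theorem 4 asserts only that the variance formula fails.

We prove Theorem 4 by superposing independent building blocks, a familiar device in counterexamples for mixing sequences. Fix a compactly supported $C^\infty$ density $f$ that equals a constant $f_0>0$ near $A$.

LEMMA 1. *There are $c,C>0$ with the following property. Given $L\ge1$ and $\epsilon>0$, let $h$ be small enough and put $m=\lceil Lh^{-d}\rceil$. Then there is a process $V_t=g(\xi_{t-m+1},\dots,\xi_t)$, with $\xi_t$ i.i.d., which has marginal density $f$, has pair densities at most $C$, and satisfies*

$$\mathrm{Var}\sum_{t=1}^nK((x-V_t)/h)\ge cLnh^d\qquad(x\in A,\ n\ge2m).\tag{4.1}$$

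*It can be chosen to have either one of the following properties:*

(a) *its mixing coefficients at positive lags are at most $\epsilon m^{-(2-s/d)}$;*

(b) *$E\min\{1,|V_0-\tilde g(\xi_0)|^2\}\le\epsilon m^{-(\kappa+1-s/d)}$ for some function $\tilde g$.*

PROOF. Both constructions use i.i.d. marks $\omega_t$. Let $\zeta_t$ be the last nonzero mark among $\omega_{t-m+1},\dots,\omega_t$, or $0$ if there is none. Write $S$ for the sum in (4.1). By Bessel's inequality, for any mark $i$,

$$\mathrm{Var}S\ge\sum_{u=1}^{n-m+1}P(\omega_u=i)\,\big(E(S\mid\omega_u=i)-ES\big)^2.\tag{4.2}$$

*Property (a), and property (b) for $d\ge2$.* Choose $c_0$ such that $K\ge K(0)/2$ on $B(0,c_0)$. Let $D_1,\dots,D_N$ be the cubes of the grid of mesh $c_0h$ that meet $A$, so that $N=o(h^{-s})$. Let $\omega_t=i$ with probability $h^{2d}/m$ for each $i=1,\dots,N$, and let $\omega_t=0$ otherwise. Then $\pi_i=P(\zeta_t=i)\le h^{2d}$ for $i\ge1$, and $1-\pi_0\le Nh^{2d}\to0$.

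For $i\geq1$ let $p_i$ be the uniform density on $D_i$, and put $p_0=(f-\sum_{i\ge1}\pi_ip_i)/\pi_0$. For small $h$ this is a density bounded by $2\|f\|_\infty$. Take independent $U_{t,i}$ with densities $p_i$, independent of the marks, and set $V_t=U_{t,\zeta_t}$.

The marginal density is $f$. The pair density $\sum_{i,i'}P(\zeta_0=i,\zeta_j=i')p_i(y)p_{i'}(y')$ has at most four nonzero terms, and each is bounded by a constant. Given $\omega_u=i$, each of the events $\{\zeta_t=i\}$, $u\le t<u+m$, has probability at least $1/2$. Hence, for $x\in D_i$,

$$E(S\mid\omega_u=i)-ES\ge m(K(0)/4-Ch^d),$$

and (4.2) gives (4.1).

Setting the marks at times $u\le0$ to zero makes $(V_t)_{t\ge1}$ independent of the past, and changes it with probability at most $Nh^{2d}$. So the mixing coefficients are at most $2Nh^{2d}$. Also $P(V_0\ne U_{0,0})\le Nh^{2d}$. For fixed $L$ we have $Nh^{2d}=o(m^{-(2-s/d)})$, as required.

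*Property (b) for $d=1$.* Use four nonzero marks $(j,\pm)$, $j=0,1$, each of probability $1/(8m)$. Grid $j$ consists of the intervals $4hj+16h[k,k+1)$, $k\in\mathbb Z$. Let $U_t$ be i.i.d. with density $f$, independent of the marks. If $\zeta_t=(j,\pm)$ and $U_t$ lies in an interval of grid $j$ that meets $A$, let $V_t$ be the midpoint of $U_t$ and the right ($+$) or left ($-$) end of that interval. Otherwise let $V_t=U_t$.

Averaging over the sign shows that $V_t$ has density $f$. Given the marks, the $V_t$ are independent with densities at most $2\|f\|_\infty$. Moreover $E|V_0-U_0|^2=o(h^{3-s})$, which gives (b).

For $x\in A$, the interval $[x-h,x+h]$ lies in one half of an interval of one of the grids. Let $i$ be the mark that moves mass into this half. Then $E(K((x-V_t)/h)\mid\zeta_t=i)=2f_0h$, while the unconditional mean is $f_0h$. For $u\le t<u+m$, with probability at least $1/2$ no nonzero mark occurs in $(u,t]$. Conditionally on the opposite event, $V_t$ has density $f$. Thus $E(S\mid\omega_u=i)-ES\ge mf_0h/2$, and (4.2) again gives (4.1). □

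PROOF OF THEOREM 4. For $k\ge1$ apply Lemma 1 with $L=8^k$, $\epsilon=2^{-k}$ and $h=h_{n_k}$. Here $n_k\uparrow\infty$ is so large that the lemma applies and $n_k\ge2m_k$. If $nh_n^{3d}\to\infty$, we also require $m_k^2\le n_kh_{n_k}^d$. Take the resulting processes $V^{[k]}$ independent. Let $\nu_t$ be i.i.d. labels, independent of them, with $P(\nu_t=k)=2^{-k}$, and put $Y_t=V_t^{[\nu_t]}$. This process has density $f$ and uniformly bounded pair densities.

The coefficient α is subadditive over independent families of pairs of σ-fields (Bradley (2005), Theorem 5.1). So in case (a),

$$\alpha(\ell)\le\sum_{k:\,m_k>\ell}2^{-k}m_k^{-(2-s/d)}\le\ell^{-(2-s/d)}.$$

In case (b) let $Z_t=(\nu_t,\xi_t^{[1]},\xi_t^{[2]},\dots)$. Define $Y_t^{(\ell)}$ by replacing $V_t^{[k]}$ with $\tilde g_k(\xi^{[k]}_t)$ whenever $m_k>\ell$. The same summation bounds $v(\ell)$.

Fix $x\in A$ and $k$, and write $n=n_k$, $h=h_{n_k}$, $m=m_k$. Let $D$ be the difference between $\sum_{t\le n}K((x-Y_t)/h)$ and the same sum with $V^{[k]}$ replaced by an independent copy. The two sums have the same law. Computing covariances and using (4.1), we get

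$$\sigma_D^2:=ED^2\ge2\cdot4^{-k}\,\mathrm{Var}\sum_{t\le n}K((x-V_t^{[k]})/h)\ge c\,2^knh^d.$$

This proves the assertion on the variance.

Now group the i.i.d. variables on which $D$ depends into consecutive time blocks of length $m$, and let $d_j$ be the martingale differences of $D$ along these blocks. Each $d_j$ is bounded by $Cm$ and depends only on blocks $j-1$ and $j$. Burkholder's inequality gives

$$ED^4\le CE\Big(\sum_jd_j^2\Big)^2\le C(\sigma_D^4+m^2\sigma_D^2).$$

If $m^2\le nh^d$, the Paley–Zygmund inequality shows that $P(|D|\ge\sigma_D/2)$ is bounded below uniformly in $k$. Since $\sigma_D^2/(nh^d)\to\infty$, tightness is impossible. □

## 5. Proofs of the limit theorems

The proof compares the sum over a time interval with independent sums over its two halves, at every dyadic scale. The main work is a covariance bound for Lipschitz functions of the two halves, expressed through coefficients localized near $x$. A count of the cubes on which these coefficients are large then bounds the exceptional set.

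From now on $m$ and $m_0$ denote powers of two, and sums over $m$ run over powers of two. Constants $C$ may depend on the process, the points considered, the kernel and the parameter $\eta$ introduced below. They do not depend on $m,\ell,n,h$ or the test functions.

### 5.1 *Basic lemmas*

The first lemma is, up to the constant, a case of the Hilbert space covariance inequality of Dehling and Philipp (1982).

LEMMA 2. *Let $U_i$ be $\mathcal A$-measurable and $V_i$ be $\mathcal B$-measurable, with $\sum_i|U_i|\le c_1$ and $\sum_i|V_i|\le c_2$. Then $\sum_i|\mathrm{Cov}(U_i,V_i)|\le4c_1c_2\,\alpha(\mathcal A,\mathcal B)$.*

PROOF. For one pair this is the classical inequality (Hall and Heyde (1980), Appendix). In general we may assume that there are finitely many pairs and, after changing signs, that all the covariances are nonnegative. Their sum is the average of $\mathrm{Cov}(\sum\epsilon_iU_i,\sum\epsilon_iV_i)$ over all signs $\epsilon_i=\pm1$. □

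For bounded $\phi$ and an interval $I$ of integers, write $S_I(\phi)=\sum_{t\in I}\phi(Y_t)$, $S_n=S_{[1,n]}$ and $\bar S_I=S_I-ES_I$. Define

$$\Delta_m(\phi)=\sup|\mathrm{Cov}(F(S_I(\phi)),G(S_J(\phi)))|,$$

where $F,G$ range over real 1-Lipschitz functions and $I,J$ over adjacent intervals of length at most $m$.

For $1\le\ell\le m$ put $I_0=(-m,0]$ and $J_0=(3\ell,3\ell+m]$. Let $\Delta_{m,\ell}(\phi)$ be the same supremum over intervals $I\subset I_0$, $J\subset J_0$. Replacing the first $3\ell$ terms of $S_J$ by their means, and using $\mathrm{Var}F(S_I)\le\mathrm{Var}S_I$, gives

$$\Delta_m(\phi)\le\Delta_{m,\ell}(\phi)+(3\ell m)^{1/2}\max_{n\le m}n^{-1}\mathrm{Var}S_n(\phi).\tag{5.1}$$

Since we may assume $F(0)=G(0)=0$, we also have

$$\Delta_{m,\ell}(\phi)\le E\,S_{I_0}(|\phi|)S_{J_0}(|\phi|)+(mE|\phi(Y_0)|)^2.\tag{5.2}$$

The next lemma combines the dyadic variance recursion of Ibragimov (1975) with the factorization of characteristic functions used by Newman (1980).

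LEMMA 3. *Split $[1,n]$ into consecutive intervals $I_1,I_2,\dots$ of length $m_0$, the last possibly shorter. Put $\delta=n\sum_{m_0\le m<n}\Delta_m(\phi)/m$. Then, for real $z$,*

$$\Big|\mathrm{Var}S_n-\sum_j\mathrm{Var}S_{I_j}\Big|\le2\delta,\qquad\Big|Ee^{\mathrm iz\bar S_n}-\prod_jEe^{\mathrm iz\bar S_{I_j}}\Big|\le4z^2\delta .$$

PROOF. Passing from intervals of length $m<n$ to intervals of length $2m$ takes at most $n/m$ mergers of neighbours. One merger changes the sum of the variances by at most $2\Delta_m$. It changes the product by at most $4z^2\Delta_m$, as is seen by separating real and imaginary parts. □

Let $\mathcal L(x,h)$ be the class of functions that vanish outside $B(x,h)$ and have Lipschitz constant at most $1/h$. These functions are bounded by $1$. For given $x_1,\dots,x_p$, let $\mathcal L_p(h)$ consist of the sums $\sum_q\phi_q$ with $\phi_q\in\mathcal L(x_q,h)$. The function

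$$\psi_r(y)=(2-|y-x|/r)_+$$

dominates the indicator of $B(x,r)$, and $\psi_r/2\in\mathcal L(x,2r)$.

At a Lebesgue point $x$ we have $P(Y_0\in B(x,r))\le Cr^d$ for all $r>0$. Hence

$$\Gamma_m=\Gamma_m(x)=1\vee\sup\big\{\mathrm{Var}S_n(\phi)/(nh^d):\ n\le m,\ h>0,\ \phi\in\mathcal L(x,h)\big\}$$

is finite.

LEMMA 4. *Let $x$ be a Lebesgue point. Suppose that $\Delta_m(\phi)\le\epsilon(m,h)\Gamma_mmh^d$ for all large $m$, all $h>0$ and all $\phi\in\mathcal L(x,h)$, where $\sup_h\sum_{m\ge m_0}\epsilon(m,h)\to0$ as $m_0\to\infty$. Then $\sup_m\Gamma_m<\infty$.*

PROOF. For a sufficiently large $m_0$, Lemma 3 gives $\Gamma_m\le\Gamma_{m_0}+\Gamma_m/2$ for every $m\geq m_0$. □

LEMMA 5. *Let $x_1,\dots,x_p$ be distinct Lebesgue points such that*

$$\sup_{m,q}\Gamma_m(x_q)<\infty,\qquad\lim_{m_0\to\infty}\ \sup_{h>0}\ \sup_{\phi\in\mathcal L_p(h)}\ \sum_{m\ge m_0}\frac{\Delta_m(\phi)}{mh^d}=0.\tag{5.3}$$

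*Put $\theta_0=f$. Suppose that for all $j\ge0$, all $q,q'$ and all compactly supported Lipschitz $K$,*

$$h^{-d}E\,K\Big(\frac{x_q-Y_0}h\Big)K\Big(\frac{x_{q'}-Y_j}h\Big)\to1_{\{q=q'\}}\,\theta_j(x_q)\int K^2\qquad(h\to0).\tag{5.4}$$

*Then $\sum_j\theta_j(x_q)<\infty$, and (2.1) holds with the variance (2.2) under Assumptions 2 and 3.*

PROOF. First let $K$ be any compactly supported Lipschitz function, and put $\phi_n=\sum_qc_qK((x_q-\cdot)/h_n)$ for fixed reals $c_q$. This is a fixed multiple of a member of $\mathcal L_p(Ch_n)$. By (5.4) and $E\phi_n(Y_0)=O(h_n^d)$,

$$\frac{\mathrm{Var}S_{m_0}(\phi_n)}{m_0h_n^d}\to\sum_qc_q^2\Big(f(x_q)+2\sum_{1\le j<m_0}(1-j/m_0)\theta_j(x_q)\Big)\int K^2 .$$

These limits increase with $m_0$ and are bounded by (5.3). So the series converge, and the limits tend to $\sum c_q^2\sigma^2(x_q)$.

For fixed $m_0$ the block sums in Lemma 3 are bounded, and $nh_n^d\to\infty$. Lindeberg's theorem therefore applies to independent copies of them, normalized by $(nh_n^d)^{1/2}$. Apply Lemma 3 with $z$ a fixed multiple of $(nh_n^d)^{-1/2}$, let $n\to\infty$, and then let $m_0\to\infty$. By (5.3) and the Cramér–Wold device we obtain (2.1), including the convergence of covariances.

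For general $K$ put $K^{[k]}(u)=K(u)\min\{1,(2-2^{-k}|u|)_+\}$. By Assumption 2, the function $(K^{[k+1]}-K^{[k]})((x_q-\cdot)/h)$ belongs to $C2^{-kd}\mathcal L(x_q,2^{k+2}h)$. Its sum over $n$ observations thus has standard deviation at most $C2^{-kd/2}(nh^d)^{1/2}$. These bounds are summable in $k$, so the result passes from $K^{[k]}$ to $K$. □

### 5.2 *Technical lemmas*

Fix $\eta\in(0,1/4)$. Let $m$ be large, let $1\le\ell\le m$, and put

$$\varrho=m^{-(1+\eta)/d},\qquad\tilde Y_t=Y_t^{(\ell)},\qquad e_t=\min(1,|Y_t-\tilde Y_t|).$$

The σ-fields $\mathcal A=\sigma(\tilde Y_t,t\in I_0)$ and $\mathcal A'=\sigma(\tilde Y_t,t\in J_0)$ satisfy $\alpha(\mathcal A,\mathcal A')\le\alpha(\ell)$. A prime on a random variable will mean that it is formed from $J_0$ instead of $I_0$.

Put $r_k=2^{-k}$. The *cells* of level $k\ge1$ are the half-open dyadic cubes of side $r_k$. Let $Q_k=Q_k(x)$ be the cube of side $3r_k$ concentric with the cell containing $x$. The only cell of level $0$ is $R^d$, and $Q_0=R^d$. Then

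$$B(x,r_k)\subset Q_k\subset B(x,2r_k)\subset Q_{k-1}\qquad(k\ge1).$$

Each point of $R^d$ lies in $Q_k$ for at most $3^d$ cells of level $k$. There are $O(\log m)$ levels with $r_k\ge\varrho$, and for these

$$mr_k^d\ge m^{-\eta},\qquad r_k^{d-2}\le m^{\kappa-1+\eta}.\tag{5.5}$$

Given $x$ and $k$, let $\chi_t$ be the indicator that $Y_t$ or $\tilde Y_t$ lies in $Q_k$. For $0\le i\le k$ and $\lambda\in\{0,1,2,4,\dots,m\}$ define

$$M_i=\sum_{t\in I_0}1_{\{\tilde Y_t\in Q_i\}},\qquad R_{i,\lambda}=M_i1_{\{M_i>\lambda\}},\qquad W_{i,\lambda}=1_{\{M_i>\lambda\}}\sum_{t\in I_0}\chi_t1_{\{\tilde Y_t\in Q_i\}}.$$

Note that $R_{i,\lambda}$ is $\mathcal A$-measurable, that $W_{i,\lambda}\le R_{i,\lambda}$, and that $W_{k,0}=R_{k,0}=M_k$. The localized coefficients are

$$v_k(x)=Ee_0^2\chi_0,$$

$$w_k(x)=\sup|\mathrm{Cov}(U,U')|+\sum_{i,i',\lambda,\lambda'}\big(E[W_{i,\lambda}W'_{i',\lambda'}]-2ER_{i,\lambda}\,ER'_{i',\lambda'}\big)_+ .$$

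The supremum is over $\mathcal A$-measurable $U$ with $|U|\le M_k$ and $\mathcal A'$-measurable $U'$ with $|U'|\le M_k'$. Both coefficients are constant on each cell of level $k$.

LEMMA 6. *If $r_k\ge\varrho$, then the sums over all cells of level $k$ satisfy*

$$\sum v_k\le Cv(\ell),\qquad\sum w_k\le Cm^2\alpha(\ell)(\log m)^4,$$

*with $C$ depending only on $d$.*

PROOF. The sum of $\chi_t$ over the cells is at most $2\cdot3^d$, which gives the first bound. The sum of $M_k$ over the cells is at most $3^dm$. So by Lemma 2 the suprema contribute at most $Cm^2\alpha(\ell)$.

Fix one of the $O((\log m)^4)$ quadruples $(i,i',\lambda,\lambda')$, say with $i\le i'$, and drop the subscripts. As $x$ runs through a cell $D'$ of level $i'$, the variables $R$ and $R'$ do not change. If $E[RR']\le2ER\,ER'$, all level $k$ cells in $D'$ contribute zero. Otherwise $E[RR']\le2\,\mathrm{Cov}(R,R')$. The sum of $W$ over the level $k$ cells in $D'$ is at most $2\cdot3^dR$, and $W'\le R'$. So in either case these cells contribute at most $4\cdot3^d|\mathrm{Cov}(R,R')|$.

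It remains to sum over $D'$. Grouping these cells by the level $i$ cell $D$ that contains them, we have, for suitable signs,

$$\sum_{D'}|\mathrm{Cov}(R,R')|=\sum_D\mathrm{Cov}\Big(R(D),\sum_{D'\subset D}\pm R'(D')\Big)\le4(3^dm)^2\alpha(\ell)$$

by Lemma 2. □

Call a Lebesgue point $x$ *$(m,\ell)$-good* if

$$v_i(x)\le r_i^d\,m^{-\kappa-6\eta}\quad\text{for every }i\text{ with }r_i\ge\varrho.\tag{5.6}$$

In the next two lemmas $h\ge\varrho$, and $k$ is the largest level with $r_k\ge\min(h,1)$. Thus $B(x,h)\subset Q_k$ and $\varrho\le r_k\le2h$.

We now separate the observations that lie in overcrowded cubes, in the spirit of the Calderón–Zygmund decomposition (see Stein (1970)). Put $T=\Gamma_mm^{2\eta}$. For $i\le k$ let $\lambda_i$ be the smaller of $m$ and the least power of two that is at least $Tmr_i^d$. By (5.5), $\lambda_i\le2Tmr_i^d$.

Call $t\in I_0$ *crowded* if $\tilde Y_t\in Q_i$ for some $i\le k$ with $M_i>\lambda_i$. Let $W$ be the number of crowded $t$ with $\chi_t=1$, and let $R=\max_{i\le k}R_{i,\lambda_i}$. Since the $Q_i$ are nested,

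$$W\le R\le m,\qquad W\le\sum_{i\le k}W_{i,\lambda_i}.\tag{5.7}$$

LEMMA 7. *Let $x$ be $(m,\ell)$-good, with $m$ large enough depending on $x$. Then*

$$EM_k\le Cmh^d,\qquad\sum_{i\le k}ER_{i,\lambda_i}\le Cm^{-\eta}.\tag{5.8}$$

*For $\phi\in\mathcal L(x,h)$ and $I\subset I_0$, put $\tilde S_I=\sum_{t\in I}\phi(\tilde Y_t)$. Then*

$$S_I=\tilde S_I+\Xi+\Theta,\qquad E\Xi^2\le C\Gamma_mm^{1-2\eta}h^d,\qquad|\Theta|\le2W.\tag{5.9}$$

*The same statements hold for $J_0$.*

PROOF. For $1\le i\le k$ put $\psi=\psi_{3r_i}$. Then $M_i\le S_{I_0}(\psi)+H$, where $H$ counts the $t\in I_0$ with $\tilde Y_t\in Q_i$ and $e_t>r_i$. By (5.5) and (5.6),

$$EH\le mv_i(x)r_i^{-2}\le m^{-5\eta}.$$

Also $ES_{I_0}(\psi)\le Cmr_i^d$. With (5.5), this proves the bound on $EM_k$, which is trivial for $k=0$.

If $\lambda_i=m$, as is the case for $i=0$, then $R_{i,\lambda_i}=0$. Otherwise $\lambda_i\ge Tmr_i^d\ge4ES_{I_0}(\psi)$ for large $m$, and so

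$$R_{i,\lambda_i}\le2(M_i-\lambda_i/2)_+\le2(\bar S_{I_0}(\psi)-\lambda_i/4)_++2H.$$

Since $(y-c)_+\le y^2/(4c)$ for $c>0$,

$$ER_{i,\lambda_i}\le2\lambda_i^{-1}\mathrm{Var}S_m(\psi)+2EH\le C\Gamma_m/T+2m^{-5\eta}\le Cm^{-2\eta}.$$

Summing over the $O(\log m)$ levels completes the proof of (5.8).

Put $D_t=\phi(Y_t)-\phi(\tilde Y_t)$, so that $|D_t|\le2\chi_t$. Let $\Theta$ and $\Xi$ be the sums of $D_t$ over the crowded and the uncrowded $t\in I$ respectively. Then $|\Theta|\le2W$. Let $i(t)$ be the largest $i\le k$ with $\tilde Y_t\in Q_i$. We claim that

$$|D_t|\le4\chi_te_t/r_{i(t)}.$$

If $i(t)\ge k-1$, this follows from $|D_t|\le2e_t/r_k$. If $i=i(t)\le k-2$, then $|\tilde Y_t-x|>r_i/2$ and $\phi(\tilde Y_t)=0$. In that case $D_t\ne0$ forces $|Y_t-x|\le r_i/4$, hence $e_t\ge r_i/4$, while $|D_t|\le1$. This proves the claim.

At most $\lambda_i$ uncrowded times have $i(t)=i$. By the Cauchy–Schwarz inequality,

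$$\Xi^2\le16\sum_{t\in I_0}\chi_te_t^2\cdot\sum_{i\le k}2Tmr_i^{d-2}.$$

Taking expectations and using (5.5) and (5.6), we get

$$E\Xi^2\le C\,mr_k^dm^{-\kappa-6\eta}\cdot\Gamma_mm^{\kappa+3\eta}\log m\le C\Gamma_mm^{1-2\eta}h^d.\qquad\square$$

LEMMA 8. *Let $m$ be large and $h\ge\varrho$.*

(a) *If $x$ is $(m,\ell)$-good and $\phi\in\mathcal L(x,h)$, then*

$$\Delta_{m,\ell}(\phi)\le C\Gamma_mm^{1-\eta}h^d+Cw_k(x).$$

(b) *If $x_1,\dots,x_p$ are $(m,\ell)$-good and $\phi\in\mathcal L_p(h)$, then*

$$\Delta_{m,\ell}(\phi)\le C\max_q\Gamma_m(x_q)\,m^{1-\eta}h^d+Cm^2\alpha(\ell).$$

PROOF. (a) Take $F(0)=G(0)=0$. The variances of $F(S_I)$ and $G(S_J)$ are at most $\Gamma_mmh^d$. By (5.9), replacing $S_I,S_J$ with $S_I-\Xi$, $S_J-\Xi'$ changes their covariance by at most $C\Gamma_mm^{1-\eta}h^d$.

Now $F(S_I-\Xi)$ differs by at most $2W$ from $U=F(\tilde S_I)$, which is $\mathcal A$-measurable and satisfies $|U|\le M_k$. The same holds for $U'=G(\tilde S_J)$. Put $\rho=\sum_{i}ER_{i,\lambda_i}$. The new covariance is at most, in absolute value,

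$$|\mathrm{Cov}(U,U')|+4E[M_kW'+WM_k'+WW']+4(2\rho EM_k+\rho^2).\tag{5.10}$$

By (5.7), the identity $M_k=W_{k,0}$ and the definition of $w_k$, this is at most $Cw_k(x)+C(\rho EM_k+\rho^2)$. Finally, (5.8) and $mh^d\ge m^{-\eta}$ give $\rho EM_k+\rho^2\le Cm^{1-\eta}h^d$.

(b) Add the decompositions (5.9) of the $p$ summands of $\phi$, and let $M_k,W,R,\rho$ denote the corresponding sums over the $p$ points. We arrive at (5.10) as before. Now bound $W$ by $R$. The variables $U,M_k,R$ are $\mathcal A$-measurable and bounded by $pm$, and likewise with primes. By Lemma 2, (5.10) is at most $Cm^2\alpha(\ell)+C(\rho EM_k+\rho^2)$. □

For the rest of this subsection we assume the hypotheses of Theorem 2, or those of Theorem 1, in which case we put $s=d$. In both cases (2.3) holds. Choose $\eta$ so small that

$$(1-\eta)a\ge1+3\eta+(1+\eta)(1-s/d),\qquad(1-\eta)b\ge\kappa+8\eta+(1+\eta)(1-s/d),\tag{5.11}$$

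and take $\ell=\lceil m^{1-\eta}\rceil$. For a Borel set $D$ put $\Psi(D)=E\,S_{I_0}(1_D)S_{J_0}(1_D)$. At a Lebesgue point $x$,

$$\Psi(B(x,r))\le4\Delta_{m,\ell}(\psi_r/2)+Cm^2r^{2d}.\tag{5.12}$$

LEMMA 9. *There is a set $\mathcal N$ with $\mathcal H^s(\mathcal N)=0$ such that every Lebesgue point $x\notin\mathcal N$ has the following properties. First, $\sup_m\Gamma_m(x)<\infty$. Second, for all large $m$, the point $x$ is $(m,\ell)$-good and*

$$\Delta_{m,\ell}(\phi)+\Delta_m(\phi)\le Cm^{1-\eta/2}h^d\qquad(h>0,\ \phi\in\mathcal L(x,h)).\tag{5.13}$$

PROOF. *Step 1: radii $h\ge\varrho$.* Call a cell of level $k$, with $r_k\ge\varrho$, *bad for $m$* if

$$v_k>r_k^dm^{-\kappa-6\eta}\qquad\text{or}\qquad w_k>r_k^dm^{1-\eta}.$$

Let $N_k$ be the number of such cells. We have $r_k^{s-d}\le m^{(1+\eta)(1-s/d)}$. So Lemma 6 and (5.11) give

$$\sum_kN_kr_k^s\le C\sum_kr_k^{s-d}\big(v(\ell)m^{\kappa+6\eta}+\alpha(\ell)m^{1+\eta}(\log m)^4\big)\le Cm^{-2\eta}(\log m)^5 .$$

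For large $m$ the right side is less than $1$. Then the cell of level $0$ is not bad, and if $s=0$ no cell is bad. The right side is also summable over $m$. Hence the set $\mathcal N_1$ of points that lie in a bad cell for infinitely many $m$ has $\mathcal H^s(\mathcal N_1)=0$.

A Lebesgue point outside $\mathcal N_1$ is $(m,\ell)$-good for large $m$, and Lemma 8(a) gives

$$\Delta_{m,\ell}(\phi)\le C\Gamma_mm^{1-\eta}h^d\qquad(h\ge\varrho,\ \phi\in\mathcal L(x,h)).\tag{5.14}$$

*Step 2: radii $h<\varrho$.* Here $m^2h^{2d}\le m^{1-\eta}h^d$. Under Assumption 4, (5.2) therefore extends (5.14) to these $h$, and we take $\mathcal N=\mathcal N_1$.

In the setting of Theorem 1 we use a covering argument instead. The set function $\Psi$ is monotone, and it is superadditive on disjoint sets. Partition $R^d$ into cubes $D$ of side $\varrho$, and let $D^+$ be the union of the balls $B(x,\varrho)$, $x\in D$. Consider the $x\in D$ for which

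$$\Psi(B(x,h))>m^{\eta/2}(h/\varrho)^d\,\Psi(D^+)\quad\text{for some }h<\varrho .$$

There are none if $\Psi(D^+)=0$. Otherwise, by superadditivity, any disjoint family of such balls has $\sum h^d\le m^{-\eta/2}\varrho^d$. By Vitali's covering lemma these $x$ form a set of outer measure at most $Cm^{-\eta/2}\varrho^d$.

Apply the Borel–Cantelli lemma on bounded sets, and note that $D^+\subset B(x,2\varrho)$ for $x\in D$. We obtain a Lebesgue null set $\mathcal N_2$ outside which, for all large $m$ and all $h<\varrho$,

$$\Psi(B(x,h))\le m^{\eta/2}(h/\varrho)^d\,\Psi(B(x,2\varrho)).$$

Put $\mathcal N=\mathcal N_1\cup\mathcal N_2$. For a Lebesgue point $x\notin\mathcal N$, (5.12) and (5.14) give $\Psi(B(x,2\varrho))\le C\Gamma_mm^{1-\eta}\varrho^d$. Then (5.2) yields $\Delta_{m,\ell}(\phi)\le C\Gamma_mm^{1-\eta/2}h^d$ for $h<\varrho$.

*Step 3.* In both settings the last bound now holds for all $h>0$. By (5.1) it also holds for $\Delta_m(\phi)$. Lemma 4 shows that $\Gamma_m$ is bounded, and (5.13) follows. □

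LEMMA 10. *Let $x_1,\dots,x_p$ be distinct Lebesgue points outside $\mathcal N$. Suppose that for some $j_0\ge1$, all $q\ne q'$, all $n\geq1$ and all $h>0$,*

$$\sum_{j_0\le j\le n}P(Y_0\in B(x_q,h),\,Y_j\in B(x_{q'},h))\le Cn^{1+\eta/10}h^{2d}.\tag{5.15}$$

*Then (5.3) holds.*

PROOF. Put $\gamma=\eta/5$ and $u=mh^d$, and let $\phi=\sum_q\phi_q\in\mathcal L_p(h)$. By Lemma 9, $\mathrm{Var}S_n(\phi)\le Cnh^d$ for all $n$. In view of (5.1), it suffices to prove for large $m$ that

$$\Delta_{m,\ell}(\phi)\le Cum^{-\gamma\eta/4}.\tag{5.16}$$

*The case $u<m^{-\gamma}$.* Expand the right side of (5.2) over pairs $(q,q')$. The terms with $q=q'$ are at most $Cum^{-\eta/2}+Cu^2$, by (5.12) and (5.13). The lags between $I_0$ and $J_0$ lie in $(3\ell,5m]$, and each occurs at most $m$ times. So by (5.15) the other terms are at most $Cu^2m^{\gamma/2}\le Cum^{-\gamma/2}$. This gives (5.16).

*The case $u\ge m^{-\gamma}$.* Here $h\ge\varrho$. Put $\lambda=m^{2\gamma}u^{1/2}$ and $z=1/\lambda$. Let $X=\bar S_I(\phi_q)$, where $I$ has length at most $m$. We first bound the tail of $X$.

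Choose $m_0\in(m^\gamma/2,m^\gamma]$, and let $X_j$ be the centred block sums of Lemma 3. Then $|X_j|\le2m_0$ and $\Sigma:=\sum EX_j^2\le Cu$. Taylor's formula gives

$$\Big|\prod_jEe^{\mathrm izX_j}-1+z^2\Sigma/2\Big|\le z^3m_0\Sigma+z^4\Sigma^2 .$$

Combining this with both parts of Lemma 3 and with (5.13),

$$E\big(\cos zX-1+z^2X^2/2\big)\le Cz^2u\,(m_0^{-\eta/2}+zm_0+z^2u).$$

Here $zm_0\le m^{-\gamma/2}$ and $z^2u=m^{-4\gamma}$. The function $\cos y-1+y^2/2$ is nonnegative, and it is at least $y^2/30$ for $|y|\ge1$. Therefore

$$EX^21_{\{|X|>\lambda\}}\le Cum^{-\gamma\eta/2}.\tag{5.17}$$

Let $\tau$ be the nearest point map of $R$ onto $[-\lambda,\lambda]$. For $I\subset I_0$ put $X^*=\tau(\tilde S_I(\phi_q)-ES_I(\phi_q))$. By Lemma 7,

$$E(\tau(X)-X^*)^2\le2\lambda E|S_I-\tilde S_I|\le C\lambda(u^{1/2}+1)m^{-\eta}\le Cum^{-\eta/2}.$$

With (5.17), this shows that $\bar S_I(\phi)$ is within $L_2$ distance $Cu^{1/2}m^{-\gamma\eta/4}$ of an $\mathcal A$-measurable variable bounded by $p\lambda$. The same holds for $J\subset J_0$ and $\mathcal A'$. Substituting these approximations in the covariance and using Lemma 2, we get

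$$\Delta_{m,\ell}(\phi)\le Cum^{-\gamma\eta/4}+C\lambda^2\alpha(\ell).$$

Since $a>1$ and $\eta<1/4$, the last term is at most $Cum^{4\gamma-1+\eta}\le Cum^{-1/2}$. This proves (5.16). □

### 5.3 *Proofs of Theorems* 1–3

PROOF OF THEOREM 1. By Lemmas 5, 9 and 10, it suffices to verify (5.15) and (5.4) for almost all $(x_1,\dots,x_p)$, with a null set that does not depend on $K$.

The measure $\sum_{j\ge1}j^{-1-\eta/10}P((Y_0,Y_j)\in\cdot\,)$ on $R^{2d}$ is finite. So its Hardy–Littlewood maximal function is finite almost everywhere. This gives (5.15) with $j_0=1$, and hence (5.4) for $q\ne q'$ and $j\ge1$. For $j=0$, (5.4) holds at all distinct Lebesgue points.

For $j,k\ge1$ let $\theta_{j,k}$ be the density of the measure $P(Y_0\in\cdot\,,\,0<|Y_j-Y_0|\le1/k)$. As $k\to\infty$, it decreases to zero almost everywhere. Hence almost every $x$ is a Lebesgue point of all the $\theta_j$ and $\theta_{j,k}$, and satisfies $\theta_{j,k}(x)\to0$ for every $j$.

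Take $q=q'$ and such a point $x=x_q$. On the left side of (5.4), the contribution of the event $\{Y_j=Y_0\}$ tends to $\theta_j(x)\int K^2$. Because $K$ has compact support, the contribution of the complement has upper limit at most $C\theta_{j,k}(x)$ in absolute value, for every $k$. It therefore tends to zero. □

PROOF OF THEOREM 2. Assumption 4(i) gives (5.15). Assumption 4(ii) gives (5.4) at all distinct Lebesgue points, with $\theta_j\equiv0$ for $j\ge1$. Apply Lemmas 9, 10 and 5. □

PROOF OF THEOREM 3. As just noted, (5.4) holds, so we verify (5.3). Choose $\eta$ to satisfy the second inequality of (5.11) with $s=0$. Since $v_i(x)\le v(\ell)$, every Lebesgue point is $(m,\ell)$-good for all large $m$ and all $\ell\in[m^{1-\eta},m]$. Put

$$u=mh^d,\qquad\Gamma_m=\max_q\Gamma_m(x_q),\qquad\delta_m=\sup_{\ell\ge m^{1-\eta}}\ell^2\alpha(\ell),$$

so that $\delta_m\downarrow0$. Let $\phi\in\mathcal L_p(h)$. With $\ell=\lceil m^{1-\eta}\rceil$, inequalities (5.1) and (5.2) and Assumption 4 give

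$$\Delta_m(\phi)\le C\Gamma_mu\,(m^{-\eta/2}+u).$$

If $u\ge\max(m^{-\eta},\delta_m)$, we may instead take $\ell=\lceil m\max\{m^{-\eta},(\delta_m/u)^{2/5}\}\rceil$. Then (5.1) and Lemma 8(b) give

$$\Delta_m(\phi)\le C\Gamma_mu\,\big(m^{-\eta/2}+(\delta_m/u)^{1/5}\big).$$

For large $m$ and all $h>0$, the two bounds imply $\Delta_m(\phi)\le\epsilon(m,h)\Gamma_mu$ with

$$\epsilon(m,h)=Cm^{-\eta/2}+C\min\{u,(\delta_m/u)^{1/5}\}.$$

As $u$ runs through a geometric progression,

$$\sup_h\sum_{m\ge m_0}\epsilon(m,h)\le C(m_0^{-\eta/2}+\delta_{m_0}^{1/6})\to0 .$$

The case $p=1$ and Lemma 4 show that each $\Gamma_m(x_q)$ is bounded. The general case then gives (5.3), and Lemma 5 proves the first assertion.

Now let $b>3+2/d$, and let $K$ be bounded and Lipschitz with an integrable radial majorant. The result holds for the truncations $K^{[k]}$ in the proof of Lemma 5. Put $L=K-K^{[k]}$ and $\phi=L((x-\cdot)/h)$. At a Lebesgue point $x$, the theorem on approximate identities (Stein (1970), Chapter III) gives $h^{-d}E|\phi(Y_0)|^i\to f(x)\int|L|^i$ for $i=1,2$.

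We bound $|\mathrm{Cov}(\phi(Y_0),\phi(Y_j))|$ in three ranges. For $j<j_0$ it is at most $E\phi(Y_0)^2$. For $j_0\le j\le h^{-d}$ it is at most $Ch^{2d}(\int|L|)^2+(E|\phi(Y_0)|)^2$. For $j>h^{-d}$, approximating both observations with $\ell=\lfloor j/3\rfloor$ gives the bound

$$C\big(\alpha(\ell)+h^{d/2-1}v(\ell)^{1/2}+h^{-2}v(\ell)\big).$$

The sum of this over $j>h^{-d}$ is $o(h^d)$, because $\alpha(\ell)=o(\ell^{-2})$ and $b>3+2/d$. Consequently, with $h=h_n$,

$$\limsup_{n\to\infty}\frac{\mathrm{Var}S_n(\phi)}{nh_n^d}\le C\int L^2+C\Big(\int|L|\Big)^2,$$

where $C$ does not depend on $k$. The right side tends to zero as $k\to\infty$, which proves the second assertion. □

## References

Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes, *J. Appl. Probab.*, **21**, 930–934.

Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications, *ESAIM Probab. Stat.*, **12**, 154–172.

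Bosq, D., Merlevède, F. and Peligrad, M. (1999). Asymptotic normality for density kernel estimators in discrete and continuous time, *J. Multivariate Anal.*, **68**, 78–95.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surv.*, **2**, 107–144.

Dedecker, J. and Merlevède, F. (2002). Necessary and sufficient conditions for the conditional central limit theorem, *Ann. Probab.*, **30**, 1044–1081.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables, *Ann. Probab.*, **10**, 689–701.

El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields, *Stat. Inference Stoch. Process.*, **14**, 73–84.

El Machkouri, M. (2014). Kernel density estimation for stationary random fields, *ALEA Lat. Am. J. Probab. Math. Stat.*, **11**, 259–279 (arXiv:1109.2694).

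Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*, Academic Press, New York.

Hallin, M. and Tran, L. T. (1996). Kernel density estimation for linear processes: asymptotic normality and optimal bandwidth derivation, *Ann. Inst. Statist. Math.*, **48**, 429–449.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables, *Theory Probab. Appl.*, **20**, 135–141.

Jenish, N. (2012). Nonparametric spatial regression under near-epoch dependence, *J. Econometrics*, **167**, 224–239.

Lu, Z. (2001). Asymptotic normality of kernel density estimators under dependence, *Ann. Inst. Statist. Math.*, **53**, 447–468.

Lu, Z. and Linton, O. (2007). Local linear fitting under near epoch dependence, *Econometric Theory*, **23**, 37–70.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.*, **74**, 119–128.

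Prieur, C. (2001). Density estimation for one-dimensional dynamical systems, *ESAIM Probab. Stat.*, **5**, 51–76.

Robinson, P. M. (1983). Nonparametric estimators for time series, *J. Time Ser. Anal.*, **4**, 185–207.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton.

Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes, *Ann. Statist.*, **30**, 1441–1459.
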